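\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\leq_{\rm cx}}
\newcommand{\law}{\stackrel{d}{=}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}
\title{Law-invariant criteria and their monotone hulls in constrained markets with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

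The mean-variance criterion and its monotone hull are known to have the same optimal value when prices are continuous and the zero portfolio is allowed. We show that this holds far beyond the variance. Consider an It\^o market with a deterministic interest rate, random drift, random nondegenerate volatility, and an equivalent local martingale measure with square-integrable density. Let the constraint set be closed and unbounded and contain zero. Then \emph{every} law-invariant criterion that does not decrease when sure cash is added has the same optimal value as its monotone hull. No concavity or continuity is required. For risk-averse criteria the constraint set may also be bounded. The optimal portfolios agree too if the value is finite and the criterion is cash additive with a Fatou property. For bounded, uniformly elliptic coefficients, the conditions on the constraint set are also necessary. The proof converts discarded wealth into sure cash by trading. For power divergence criteria in such a market with a Brownian filtration, we also obtain semiclosed solutions under closed, possibly nonconvex, cone constraints.

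\smallskip
\textbf{Key words.} monotone hull, monotone mean-variance, law invariance, trading constraints, random coefficients, convex order

\smallskip
\textbf{Mathematics Subject Classification (2020)} 91G10 91B16 60E15 60G40 60H30

\section{Introduction}
An investor who uses the mean-variance (MV) criterion may improve a payoff by giving part of it away. Maccheroni et al.\ \cite{MMRT} remove this anomaly by passing to the smallest monotone functional above the MV functional, called the monotone mean-variance (MMV) criterion. In continuous time the correction often has no effect. Trybu{\l}a and Zawisza \cite{TZ} observe this in a stochastic factor model, and Strub and Li \cite{SL} trace it to the continuity of prices. Shen and Zou \cite{SZ} treat convex cone constraints with deterministic coefficients. Hu, Shi and Xu \cite{HSX} allow bounded random coefficients, solve both problems by backward stochastic differential equations (BSDEs), and find equal values and portfolios. Du and Strub \cite{DS} prove the coincidence for continuous prices and general constraints under which the zero portfolio is admissible. With jumps it can fail. Conditions for it are given by \v{C}ern\'y \cite{C}, by Li, Liang and Pang \cite{LLP}, and, for independent returns, by \v{C}ern\'y, Ruf and Schweizer \cite{CRS}. The last authors also study the monotone hulls of other divergence criteria in \cite{CRS2}.

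The coincidence theorems above concern the variance. Many other criteria fail to be monotone, such as mean-standard deviation and mean-variance-skewness-kurtosis, and the latter need not even be risk averse. Our purpose is to extend the coincidence theorem of \cite{HSX} to all law-invariant criteria that do not decrease when sure cash is added. We keep It\^o prices, a nondegenerate volatility and a deterministic interest rate. Boundedness of the coefficients is replaced by the existence of a square-integrable martingale density, and the convex cone by a closed set $\Gamma$ containing $0$. Theorem \ref{main} states that a criterion and its monotone hull have the same optimal value if either $\Gamma$ is unbounded or the criterion is risk averse. They have the same optimal portfolios if, in addition, the value is finite and the criterion is cash additive with a Fatou property. For the coefficients of \cite{HSX}, Theorem \ref{sharp} turns this into a classification of the nonempty closed sets $\Gamma$:
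\begin{align*}
\text{equal values for all risk-averse criteria}&\iff 0\in\Gamma,\\
\text{equal values for all criteria}&\iff 0\in\Gamma\text{ and $\Gamma$ is unbounded}.
\end{align*}
For the MV criterion itself, the sufficiency of $0\in\Gamma$ is due to \cite{DS}, which is the closest earlier result.

In this generality the two problems cannot be solved and then compared. We prove instead a statement about the market (Theorem \ref{attain}). Let $\Gamma\ni0$ be unbounded, and let a square-integrable payoff $Y$ be obtained from an attainable wealth by discarding a nonzero amount. Then an admissible portfolio has \emph{exactly} the terminal law of $Y+c$ for some constant $c>0$. The law of $Y$ itself is attainable if its mean exceeds the riskless terminal wealth.

Several ingredients are borrowed. Stopping at a target level is the device of \cite{SL}, and it appears earlier in quadratic hedging \cite{DeS}. We use the elementary step of the Skorokhod embedding of Chacon and Walsh \cite{CW}. Running a stochastic integral through infinite quadratic variation before a deadline goes back to Dudley \cite{Du}. The cost of a distribution is studied by Dybvig \cite{Dy} in complete markets. Bernard and Sturm \cite{BS} use the convex order to study it in incomplete markets, with superhedging and hence with free disposal. Carr and Sturm \cite{CS} distinguish attainable from super-attainable laws in the problem of selling one asset. What has to be added here is a strict gain that is uniform over the whole distribution, and the exact attainment of a law under a random drift that need not be hedgeable.

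Section \ref{fm} describes the market and the two problems. Section \ref{idea} explains the construction informally, and Section \ref{sol} carries it out. The two problems are compared in Section \ref{comp}. Section \ref{cone} extends the semiclosed solution of \cite{HSX} to power divergences and nonconvex cones, and Section \ref{end} concludes.

\section{Problem formulation}\label{fm}
Let $(\Omega,\F,\{\F_t\}_{0\leq t\leq T},\PP)$ satisfy the usual conditions, with $\F_0$ trivial. Let $W$ be an $n$-dimensional Brownian motion for this filtration, which it need not generate. A prime denotes transposition, $\law$ denotes equality in law under $\PP$, and $L^p=L^p(\Omega,\F,\PP)$.

The interest rate $r$ is bounded and deterministic. There are $m\leq n$ stocks, with predictable excess return vector $\mu$ and predictable $m\times n$ volatility matrix $\sigma$. The following assumption is in force throughout.
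\begin{itemize}
\item[\textbf{(A)}] $\int_0^T(|\mu|+|\sigma|^2)dt<\infty$ a.s., and $\sigma\sigma'$ is positive definite a.e.\ a.s. The process $\int\mu\,dt+\int\sigma\,dW$ is a local martingale under some $\QQ\sim\PP$ with $\zeta:=d\QQ/d\PP\in L^2$.
\end{itemize}
Some statements use the stronger assumption made in \cite{HSX}, and we say so when they do.
\begin{itemize}
\item[\textbf{(B)}] $\mu$ and $\sigma$ are bounded, and $\sigma\sigma'\geq\delta I_m$ for a constant $\delta>0$.
\end{itemize}
Under (B) we take $\zeta=\mathcal E(-\int\phi'dW)_T$, where $\phi=\sigma'(\sigma\sigma')^{-1}\mu$ is bounded.

If $\pi$ is the vector of amounts held in the stocks, the wealth solves
\[
dX^\pi_t=(r_tX^\pi_t+\pi_t'\mu_t)dt+\pi_t'\sigma_tdW_t,\qquad X_0^\pi=x.
\]
Put $h_t=e^{\int_t^Tr_sds}$ and $a=xh_0$. The \emph{gain} of $\pi$ is
\[
G^\pi_t=h_tX_t^\pi-a=\int_0^th_s\pi_s'(\mu_sds+\sigma_sdW_s),
\]
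so that $X_T^\pi=a+G_T^\pi$. Fix a nonempty closed set $\Gamma\subseteq\R^m$. The admissible class $\Pi$ consists of the predictable $\Gamma$-valued $\pi$ with $\int_0^T(|\pi'\mu|+|\sigma'\pi|^2)dt<\infty$ a.s.\ and $\sup_t|G_t^\pi|\in L^2$. Under (B), these integrability conditions are equivalent to $\E\int_0^T|\pi|^2dt<\infty$, as required in \cite{HSX}. One direction is Doob's inequality, and the other follows from It\^o's formula for $(G^\pi)^2$.

Let $\mathcal M$ be the set of continuous $\QQ$-martingales $G$ with $G_0=0$ and $\sup_t|G_t|\in L^2$. Since $\zeta\in L^2$, we have $G^\pi\in\mathcal M$ for all $\pi\in\Pi$.

For $Y\in L^1$ with quantile function $q_Y$, define
\[
\Phi_Y(z)=\E[(z-Y)^+],\quad z\in\R,\qquad e_Y(u)=\int_0^uq_Y(s)ds,\quad u\in[0,1].
\]
We recall some standard facts; see, e.g., \cite{FS}. Each of these functions determines the law of $Y$. Both $|\Phi_X-\Phi_Y|$ and $|e_X-e_Y|$ are bounded by $\E|X-Y|$. Moreover,
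\begin{equation}\label{facts}
e_Y(u)=\max_z\{uz-\Phi_Y(z)\}\quad(0<u<1),\qquad e_{X+Y}\geq e_X+e_Y.
\end{equation}
We write $Y\preceq X$ if $\Phi_X\leq\Phi_Y$, or equivalently $e_Y\leq e_X$. This is second-order stochastic dominance. It follows from $Y\leq X$ and implies $\E Y\leq\E X$. We write $X\cx Y$ if $Y\preceq X$ and $\E X=\E Y$. Equivalently, $\E f(X)\leq\E f(Y)$ for all convex $f:\R\to\R$.

\begin{definition}
A criterion is a map $U:L^2\to[-\infty,\infty)$ such that $U(Y)$ depends only on the law of $Y$, and $U(Y+c)\geq U(Y)$ for all constants $c\geq0$. It is risk averse if $X\cx Y$ implies $U(X)\geq U(Y)$. It is regular if $U(Y+c)=U(Y)+c$ for all $c\in\R$, and $\limsup_jU(Y_j)\leq U(Y)$ whenever $Y_j,Y\in L^2$, $Y_j\leq Y$ and $Y_j\to Y$ in $L^1$.
\end{definition}
The \emph{monotone hull} of $U$ is $\bar U(X)=\sup\{U(Y):Y\in L^2,\ Y\leq X\}$. We compare the problems
\begin{equation}\label{problems}
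V(U)=\sup_{\pi\in\Pi}U(X_T^\pi)\qquad\text{and}\qquad V(\bar U)=\sup_{\pi\in\Pi}\bar U(X_T^\pi).
\end{equation}

As a first example, let $\psi:\R\to\R$ be lower semicontinuous and bounded below. By Fatou's lemma,
\begin{equation}\label{psi}
U(Y)=\E Y-\E\psi(Y-\E Y)
\end{equation}
is a regular criterion. It is risk averse if $\psi$ is convex. The choice $\psi(y)=\theta_2y^2-\theta_3y^3+\theta_4y^4$ with $\theta_4>0$ gives the mean-variance-skewness-kurtosis criterion. For $\theta>0$, the criterion $\E Y-\theta\sqrt{\Var Y}$ is also regular and risk averse.

Next let $\theta>0$, $p\geq2$ and $q=p/(p-1)$, and put
\begin{equation}\label{Up}
U_p(Y)=\sup_{\gamma\in\R}\Big\{\gamma-\frac1{\theta q}-\frac{\theta^{p-1}}p\E|\gamma-Y|^p\Big\}.
\end{equation}
This criterion is risk averse. It is also regular. Indeed, along an $L^1$-convergent sequence on which $U_p$ is bounded below, the nearly maximizing $\gamma$ are bounded by Jensen's inequality, and Fatou's lemma applies. Exchanging two suprema gives
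\begin{equation}\label{Upbar}
\bar U_p(X)=\sup_{\gamma\in\R}\Big\{\gamma-\frac1{\theta q}-\frac{\theta^{p-1}}p\E[((\gamma-X)^+)^p]\Big\}.
\end{equation}
For $X\in L^p$ this equals
\[
\min\Big\{\E[\Lambda X]+\frac1{\theta q}(\E\Lambda^q-1):\ \Lambda\in L^q,\ \Lambda\geq0,\ \E\Lambda=1\Big\}.
\]
To see this, use Young's inequality, which is an equality for $\Lambda=(\theta(\gamma-X)^+)^{p-1}$, and choose $\gamma$ so that $\E\Lambda=1$. These representations are known; see \cite{MMRT,C,CRS2}. In particular, $U_2(Y)=\E Y-\frac\theta2\Var Y$, and $\bar U_2$ is the MMV criterion. Using only strictly positive $\Lambda$, as in \cite{HSX}, leaves the infimum unchanged.

\section{Candidate portfolio: an informal derivation}\label{idea}
This section is motivation only, and no proof depends on it. Suppose that an investor follows $\pi$ and keeps only $Y\leq X_T^\pi$. We look for a portfolio that does better and discards nothing.

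The investor could leave the market when the gain first reaches a level $k$. This gives up the outcomes above $k$ and improves those below $k$. The improvement may be confined to a neighbourhood of $k$, so we mix finitely many levels to spread it over all nonnegative gains. Losses need another device. The investor stays out of the market until the gain of $\pi$ has fallen to $-\eps$, and enters only then. On this event the final gain is raised by exactly $\eps$. After a further capping to adjust the mean, we expect a wealth that is smaller than $Y+c$ in convex order, with $c>0$. A risk-averse investor needs nothing more.

For other investors the missing risk must be put back. A position of size $N$, held for a time $N^{-2}$, contributes a variance of order one and a drift of order $1/N$. An unbounded $\Gamma$ therefore offers almost fair bets in any time interval. Their random drift prevents a direct use of Skorokhod embedding. We shall place infinitely many bets, each leaving a margin in convex order that absorbs its own drift. In the limit the drifts affect the law only through its mean.

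\section{Construction of the portfolios}\label{sol}
For $G\in\mathcal M$ and stopping times $\alpha\leq\beta\leq T$, we call $G_{\cdot\wedge\beta}-G_{\cdot\wedge\alpha}\in\mathcal M$ a \emph{piece} of $G$. A piece of a piece is again a piece. If $0\in\Gamma$ and $G=G^\pi$, the piece is the gain of $\pi\one_{(\alpha,\beta]}\in\Pi$. For $k\in[0,\infty]$, put
\[
\tau_k=\inf\{t:G_t\geq k\}\wedge T,\qquad G^{[k]}=G_{\tau_k}.
\]
Thus $G^{[0]}=0$ and $G^{[\infty]}=G_T$.

\begin{lemma}\label{cap}
Let $G\in\mathcal M$.
\begin{itemize}
\item[(a)] For $k<\infty$, $\Phi_{G^{[k]}}\leq\Phi_{G_T}$ on $(-\infty,k]$. The inequality is strict at $k$ if $\PP(G_T>k)>0$.
\item[(b)] The map $k\mapsto G^{[k]}$ is continuous from $[0,\infty]$ to $L^1$.
\item[(c)] If $Y\preceq G_T$ and $\E G^{[k]}=\E Y$, then $G^{[k]}\cx Y$. Such a $k$ exists for every $Y\preceq G_T$ with $\E Y\geq0$.
\end{itemize}
\end{lemma}
\pf
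(a) Let $E=\{\max_tG_t\geq k\}\in\F_{\tau_k}$. We have $G^{[k]}=k$ on $E$ and $G^{[k]}=G_T$ off $E$. Hence
\[
\Phi_{G_T}(z)-\Phi_{G^{[k]}}(z)=\E[(z-G_T)^+\one_E],\qquad z\leq k.
\]
Optional sampling gives $\E^\QQ[(G_T-k)\one_E]=0$. So if $\{G_T>k\}\subseteq E$ has positive probability, then so does $E\cap\{G_T<k\}$.

(b) Left continuity holds on each path. For $k<\infty$, consider the stopping time $\tau_{k+}=\lim_{l\downarrow k}\tau_l$. On $E$ we have $G_{\tau_{k+}}\leq k=G_{\tau_k}$, and off $E$ both times equal $T$. The two stopped values have the same $\QQ$-mean, so they agree a.s. Now use dominated convergence.

(c) For $z\leq k$ we have $\Phi_{G^{[k]}}(z)\leq\Phi_{G_T}(z)\leq\Phi_Y(z)$. For $z>k$ we have $\Phi_{G^{[k]}}(z)=z-\E Y\leq\Phi_Y(z)$. If $0\leq\E Y\leq\E G_T$, the existence of $k$ follows from (b).
\eof

The next lemma turns a surplus in the mean into sure cash.

\begin{lemma}\label{slack}
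Let $G\in\mathcal M$ and $d>0$. There are $\eps>0$ and a piece $\tilde G$ of $G$ such that $Y+\eps\preceq\tilde G_T$ for every $Y\preceq G_T$ with $\E Y\leq\E G_T-d$.
\end{lemma}
\pf
Every such $Y$ satisfies $\Phi_Y\geq\ell$, where
\[
\ell(z)=\max\{\Phi_{G_T}(z),\ z-\E G_T+d\}.
\]
It is therefore enough to achieve $\Phi_{\tilde G_T-\eps}\leq\ell$.

\textbf{Step 1:} Mixing exit levels.
The functions $f_k=\ell-\Phi_{G^{[k]}}$ have finite limits at $+\infty$, and we regard them as elements of $C([0,\infty])$. They depend continuously on $k\in[0,\infty]$ by Lemma \ref{cap}(b). Also
\[
f_\infty(z)=\big(d-\E[(G_T-z)^+]\big)^+,\qquad f_\infty(\infty)=d.
\]
We claim that some convex combination of the $f_k$ is strictly positive on $[0,\infty]$. Otherwise their convex hull is disjoint from the open convex cone of strictly positive functions. The Hahn--Banach and Riesz theorems then give a probability measure $\nu$ on $[0,\infty]$ with $\int f_k\,d\nu\leq0$ for all $k$.

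Since $f_\infty\geq0$, it vanishes on the support of $\nu$. The largest point $k$ of this support is thus finite, and $\E[(G_T-k)^+]\geq d$. By Lemma \ref{cap}(a), $f_k\geq0$ on $[0,k]$ and $f_k(k)>0$. Hence $\int f_k\,d\nu>0$, a contradiction.

By continuity we may take the levels in the convex combination to be positive and finite. So there are $k_1,\dots,k_N\in(0,\infty)$, weights $w_i>0$ with sum one, and $\kappa>0$ such that
\begin{equation}\label{mix}
\sum_iw_i\Phi_{G^{[k_i]}}\leq\ell-3\kappa\quad\text{on }[0,\infty).
\end{equation}

\textbf{Step 2:} Replacing the mixture by a stopping time.
For $s\in(0,T)$, choose a $\sigma(W_s)$-measurable partition $E_1,\dots,E_N$ with $\PP(E_i)=w_i$. Put
\[
\beta_i=\inf\{t\geq s:G_t\geq k_i\}\wedge T,\qquad\beta=\sum_i\beta_i\one_{E_i}.
\]
Then $\beta$ is a stopping time. On each path either $G_\beta=G_T$ or $G_\beta>0$, so
\begin{equation}\label{lower}
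\Phi_{G_\beta}\leq\Phi_{G_T}\leq\ell\quad\text{on }(-\infty,0].
\end{equation}
The identity $(z-y)^+=z-y\wedge z$ gives
\begin{align*}
\Big|\Phi_{G_\beta}(z)-\sum_iw_i\Phi_{G^{[k_i]}}(z)\Big|
&\leq\sum_i\E|G_{\beta_i}-G^{[k_i]}|\\
&\quad+\sum_i\E\Big|\E[G^{[k_i]}\wedge z\mid\F_s]-\E[G^{[k_i]}\wedge z]\Big|.
\end{align*}
Let $s\downarrow0$. The first sum tends to zero, because $\tau_{k_i}>0$ and $\beta_i=\tau_{k_i}$ on $\{\tau_{k_i}\geq s\}$. Since $\F_{0+}$ is trivial, the contractions $\E[\,\cdot\mid\F_s]$ of $L^1$ converge pointwise to $\E[\,\cdot\,]$, and hence uniformly on compact sets. The set $\{G^{[k_i]}\wedge z:z\in[0,\infty]\}$ is compact in $L^1$. So the second sum tends to zero uniformly in $z\geq0$.

By \eqref{mix}, we can fix $s$ with $\Phi_{G_\beta}\leq\ell-2\kappa$ on $[0,\infty)$. Both functions are nondecreasing and $1$-Lipschitz, so
\begin{equation}\label{upper}
\Phi_{G_\beta}\leq\ell-\kappa\quad\text{on }[-\kappa,\infty).
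\end{equation}

\textbf{Step 3:} Entering late.
For $\eps>0$, let $\alpha=\inf\{t:G_t\leq-\eps\}\wedge\beta$ and $\xi=G_\beta-G_\alpha-\eps$. If $G$ reaches $-\eps$ by time $\beta$, then $\xi=G_\beta$. Otherwise $\xi=-\eps$. Thus \eqref{lower} gives $\Phi_\xi\leq\ell$ on $(-\infty,-\eps]$.

Lemma \ref{cap}(b), applied to $-G_{\cdot\wedge\beta}$ at $k=0$, shows that $G_\alpha\to0$ in $L^1$ as $\eps\downarrow0$. Choose $\eps\leq\kappa$ with $\E|\xi-G_\beta|\leq\kappa$. Then \eqref{upper} gives $\Phi_\xi\leq\ell$ on $[-\kappa,\infty)$. The two intervals cover $\R$, so $\tilde G=G_{\cdot\wedge\beta}-G_{\cdot\wedge\alpha}$ has the required property.
\eof

We also need to leave some time before $T$ for the bets.

\begin{lemma}\label{early}
For $G\in\mathcal M$ and $\eps>0$, there is a stopping time $\rho<T$ with $G_T-\eps\preceq G_\rho$.
\end{lemma}
\pf
Let $z_0\in[-\infty,0]$ be the essential infimum of $G_T$. As a $\QQ$-martingale, $G$ never falls below $z_0$. The function
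\[
g(z)=\Phi_{G_T}(z+\eps)-\Phi_{G_T}(z)=\int_z^{z+\eps}\PP(G_T\leq y)dy
\]
is nondecreasing, and it is positive at every real $z\geq z_0$. Choose $t_1<t_2<\dots<T$ with
\[
\E|G_{t_j}-G_T|\leq2^{-j}g((-j)\vee z_0).
\]
Let $J=\min\{j\geq1:G_{t_j}\geq-j\}$, which is finite because paths are bounded. Put $\rho=t_J$.

For $z\leq z_0$ we have $\Phi_{G_\rho}(z)=0$. For $z>z_0$, the event $\{J=j\}$ contributes to $\Phi_{G_\rho}(z)$ only if $-j<z$. Therefore
\[
\Phi_{G_\rho}(z)\leq\Phi_{G_T}(z)+\sum_{j:\,-j<z}\E|G_{t_j}-G_T|\leq\Phi_{G_T}(z)+g(z)=\Phi_{G_T-\eps}(z).
\]
\eof

\begin{lemma}\label{bet}
Suppose that $0\in\Gamma$ and $\Gamma$ is unbounded. Let $\eta>0$, and let $\rho<\bar\rho\leq T$ be stopping times with $\bar\rho$ measurable for $\F_\rho$. There are a filtration $\{\mathcal G_s\}_{s\geq0}$ with $\F_\rho\subseteq\mathcal G_0$, a real $\{\mathcal G_s\}$-Brownian motion $B$, and a continuous process $A$ with the following property. For every finite $\{\mathcal G_s\}$-stopping time $S$, some predictable $\Gamma$-valued $\pi$ vanishing outside $(\rho,\bar\rho]$ satisfies
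\[
\int_0^Th\pi'\sigma\,dW=B_S,\quad\int_0^Th^2|\sigma'\pi|^2dt=S,\quad\int_0^Th\pi'\mu\,dt=A_S,\quad\int_0^Th|\pi'\mu|dt\leq\eta.
\]
\end{lemma}
\pf
The times $\rho_j=\bar\rho-2^{-j}(\bar\rho-\rho)$, $j\geq0$, are stopping times. The predictable sets
\[
D_N=\{h|\mu|\leq N,\ N^{-1}I_m\leq h^2\sigma\sigma'\leq NI_m\}
\]
increase to a set of full $dt\otimes\PP$-measure. For $j\geq1$, choose $N_j$ so large that, with probability at least $1-2^{-j}$, the time spent in $E_j=(\rho_{j-1},\rho_j]\cap D_{N_j}$ is at least $1/N_j$. Then choose $v_j\in\Gamma$ with $|v_j|\geq N_j\vee(2^jN_j^2/\eta)$.

Let $\bar\pi=v_j$ during the first $N_j/|v_j|^2\leq1/N_j$ units of time spent in $E_j$, for each $j$, and let $\bar\pi=0$ at all other times. This process is predictable. On $(\rho_{j-1},\rho_j]$, the integral of $h|\bar\pi'\mu|$ is at most $N_j^2/|v_j|\leq2^{-j}\eta$. The integral of $h^2|\sigma'\bar\pi|^2$ is at most $N_j^2$, and it is at least $1$ with probability at least $1-2^{-j}$.

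By the Borel--Cantelli lemma, $K_t=\int_0^th^2|\sigma'\bar\pi|^2ds$ is finite for $t<\bar\rho$ and tends to infinity as $t\uparrow\bar\rho$. Put $C_s=\inf\{t:K_t>s\}\in[\rho,\bar\rho)$ and
\[
\mathcal G_s=\F_{C_s},\qquad B_s=\int_0^{C_s}h\bar\pi'\sigma\,dW,\qquad A_s=\int_0^{C_s}h\bar\pi'\mu\,dt.
\]
By the Dambis--Dubins--Schwarz theorem, $B$ is a $\{\mathcal G_s\}$-Brownian motion. Since $\sigma\sigma'>0$, we have $\bar\pi=0$ a.e.\ on each interval where $K$ is constant, so $A$ is continuous. Finally, $C_S$ is an $\{\F_t\}$-stopping time, because $\{C_S<t\}$ is the union of the events $\{S<s\}\cap\{C_s<t\}\in\F_t$ over rational $s$. Take $\pi=\bar\pi\one_{[0,C_S]}$.
\eof

\begin{lemma}\label{exact}
Suppose that $0\in\Gamma$ and $\Gamma$ is unbounded. Let $Y\in L^2$ have mean zero, and let
\[
\mathcal C=\{c\in\R:G_T^\pi\law Y+c\text{ for some }\pi\in\Pi\}.
\]
Then $0$ lies in the closure of $\mathcal C$. Moreover, if $\pi^\circ\in\Pi$ vanishes after a stopping time $\rho<T$, and $Y+\bar c\preceq G_T^{\pi^\circ}$ with $\bar c>0$, then $(0,\bar c)\subseteq\mathcal C$.
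\end{lemma}
\pf
If $Y=0$, use the zero portfolio and Lemma \ref{cap}(c). Assume from now on that $Y$ is not constant. For the first assertion, take $\pi^\circ=0$ and $\rho=0$ below.

\textbf{Step 1:} A margin in convex order.
Let $\chi=\tanh Y-\E\tanh Y$ and $Y^\lambda=Y-\lambda\chi$ for $\lambda\in[0,1]$. Both $\chi$ and $Y^\lambda$ are nondecreasing functions of $Y$. Hence
\[
e_{Y^\lambda}=e_Y-\lambda e_\chi,\qquad|Y^\lambda-Y|\leq2\lambda.
\]
The function $e_\chi$ is convex, vanishes at $0$ and $1$, and is not identically zero. With $b=-2e_\chi(1/2)\in(0,2]$, it follows that $e_\chi(u)\leq-b\min(u,1-u)$.

If a random variable $A$ satisfies $|A|\leq b\kappa/2$, then $e_{A-\E A}(u)\geq-b\kappa\min(u,1-u)\geq\kappa e_\chi(u)$. By \eqref{facts}, for $0\leq\kappa\leq\lambda$,
\begin{equation}\label{absorb}
Z-\E Z\cx Y^\lambda,\quad|A|\leq b\kappa/2\quad\Longrightarrow\quad Z+A-\E[Z+A]\cx Y^{\lambda-\kappa}.
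\end{equation}
This holds whatever the dependence between $Z$ and $A$.

\textbf{Step 2:} A sequence of bets.
Fix $\lambda\in(0,1]$. For $j\geq0$, set $\lambda_j=2^{-j}\lambda$ and $\rho_j=T-2^{-j}(T-\rho)$. Let $(B^j,A^j)$ be given by Lemma \ref{bet} on $(\rho_j,\rho_{j+1}]$ with $\eta=b\lambda_j/8$. Fix a sequence $(u_j)$ in $(0,1)$ that takes each rational value in $(0,1)$ infinitely often.

Consider the conditions
\begin{equation}\label{ind}
\xi_j\in L^2\text{ is $\F_{\rho_j}$-measurable},\qquad\xi_j-c_j\cx Y^{\lambda_j},\quad\text{where }c_j=\E\xi_j.
\end{equation}
Given $\xi_j$ satisfying \eqref{ind}, we construct $\xi_{j+1}$. Put
\[
\hat Y_j=Y^{3\lambda_j/4}+c_j,\qquad l_j(z)=u_jz-e_{\hat Y_j}(u_j).
\]
Both $l_j$ and $\Phi_{\xi_j}$ lie below $\Phi_{\hat Y_j}$. The convex function $\Phi_{\xi_j}-l_j$ tends to $+\infty$ at both ends of $\R$. By \eqref{facts}, its minimum is
\[
e_{\hat Y_j}(u_j)-e_{\xi_j}(u_j)\leq\tfrac14\lambda_je_\chi(u_j)<0.
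\]
So it is negative exactly on a nonempty bounded interval $(z_j^-,z_j^+)$. Define
\[
S_j=\inf\{s\geq0:\xi_j+B^j_s\notin(z_j^-,z_j^+)\},\qquad Z_j=\xi_j+B^j_{S_j},\qquad\xi_{j+1}=Z_j+A^j_{S_j}.
\]
Note that $\E S_j<\infty$.

The passage from $\xi_j$ to $Z_j$ is the step of \cite{CW}. It moves the mass in the interval to the endpoints and preserves conditional means. Thus $\Phi_{Z_j}$ equals $\Phi_{\xi_j}$ outside the interval and is affine inside it, that is, $\Phi_{Z_j}=\Phi_{\xi_j}\vee l_j$. Consequently
\begin{equation}\label{touch}
Z_j\cx\hat Y_j,\qquad e_{Z_j}(u_j)=e_{\hat Y_j}(u_j).
\end{equation}
By Lemma \ref{bet}, $\xi_{j+1}-\xi_j$ is the gain of a $\Gamma$-valued portfolio $\pi^j$ that vanishes outside $(\rho_j,\rho_{j+1}]$. Together with \eqref{absorb} for $\kappa=\lambda_j/4$, this proves \eqref{ind} for $j+1$.

\textbf{Step 3:} Passing to the limit.
Start from any $\xi_0$ satisfying \eqref{ind}. Since $|c_{j+1}-c_j|\leq b\lambda_j/8$, the means converge to some $c_\infty$, and
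\begin{equation}\label{means}
|c_\infty-c_j|\leq\lambda_j.
\end{equation}
By \eqref{ind}, $(\xi_j)$ is then bounded in $L^2$. The $\Gamma$-valued portfolio $\pi^*=\sum_j\pi^j$ satisfies $\int_0^Th|(\pi^*)'\mu|dt\leq\lambda$. By the It\^o isometry,
\[
\E\int_0^{\rho_j}h^2|\sigma'\pi^*|^2dt=\E\Big[\Big(\xi_j-\xi_0-\sum_{i<j}A^i_{S_i}\Big)^2\Big],
\]
which is bounded in $j$. Doob's inequality now gives $\pi^*\in\Pi$.

Hence $\xi_j$ and $Z_j$ converge in $L^2$ to $\xi_\infty=\xi_0+G_T^{\pi^*}$, while $\hat Y_j\to Y+c_\infty$. For rational $u\in(0,1)$, pass to the limit in \eqref{touch} along the indices with $u_j=u$. We obtain $e_{\xi_\infty}(u)=e_{Y+c_\infty}(u)$, and therefore
\[
\xi_0+G_T^{\pi^*}\law Y+c_\infty.
\]
The choice $\xi_0=0$ gives a point of $\mathcal C$ in $[-\lambda,\lambda]$. This proves the first assertion.

\textbf{Step 4:} Continuity in the starting variable.
The processes $B^j$ and $A^j$ do not depend on $\xi_0$. We claim that $\xi_j\mapsto\xi_{j+1}$ is continuous in $L^1$ on the set defined by \eqref{ind}. By passing to subsequences, it suffices to consider inputs that converge both in $L^1$ and a.s.

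The corresponding convex functions $\Phi_{\xi_j}-l_j$ converge uniformly. Their limit has a negative minimum, so the endpoints $z_j^\pm$ converge. If $H(y)$ is the first hitting time of $y$ by $B^j$, then
\[
S_j=H\big(-(\xi_j-z_j^-)^+\big)\wedge H\big((z_j^+-\xi_j)^+\big).
\]
The function $H$ is a.s.\ continuous at each fixed $y\in\R$. As $B^j$ is independent of $\F_{\rho_j}$, the same is true at each $\F_{\rho_j}$-measurable level. So the times $S_j$ converge a.s. The increments $B^j_{S_j}+A^j_{S_j}$ then converge a.s.\ and are uniformly bounded, which proves the claim.

Each $c_j$ is thus an $L^1$-continuous function of $\xi_0$. By \eqref{means}, so is $c_\infty$.

\textbf{Step 5:} Choosing the mean.
Let $c\in(0,\bar c)$ and $G=G^{\pi^\circ}$. Take $\lambda$ so small that $\lambda<c<\bar c-3\lambda$. Since $\E G_T\geq\bar c$, Lemma \ref{cap}(b) gives a smallest $k^*$ with $\E G^{[k^*]}=\bar c-2\lambda$. For $k\in[0,k^*]$,
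\[
Y^\lambda+\E G^{[k]}\leq Y+\bar c\preceq G_T.
\]
Also $G^{[k]}$ is $\F_\rho$-measurable, because $G$ is constant after $\rho$. By Lemma \ref{cap}(c), $\xi_0=G^{[k]}$ satisfies \eqref{ind}.

The resulting $c_\infty$ is continuous in $k$. By \eqref{means}, it is at most $\lambda$ at $k=0$ and at least $\bar c-3\lambda$ at $k=k^*$. So it equals $c$ for some $k$. The portfolio $\pi^\circ\one_{[0,\tau_k\wedge\rho]}+\pi^*$ belongs to $\Pi$, and its terminal gain has the law of $Y+c$.
\eof

\begin{theorem}[Attainability]\label{attain}
Assume {\rm(A)} and $0\in\Gamma$. For every $\pi\in\Pi$ and $d>0$, there is $\eps>0$ such that the following holds for all $Y\in L^2$ with $Y\preceq X_T^\pi$ and $\E Y\leq\E X_T^\pi-d$.
\begin{itemize}
\item[(i)] There are a constant $c\geq\eps$ and stopping times $\alpha\leq\beta$ such that $\tilde\pi=\pi\one_{(\alpha,\beta]}$ satisfies $X_T^{\tilde\pi}\cx Y+c$.
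\item[(ii)] If $\Gamma$ is unbounded, there are a constant $c\geq\eps$ and $\tilde\pi\in\Pi$ with $X_T^{\tilde\pi}\law Y+c$.
\item[(iii)] If $\Gamma$ is unbounded and $\E Y>a$, there is $\tilde\pi\in\Pi$ with $X_T^{\tilde\pi}\law Y$.
\end{itemize}
\end{theorem}
\pf
Apply Lemma \ref{slack} to $G^\pi$, and call its constant $3\eps$. Then apply Lemma \ref{early} to the resulting piece. This gives a piece $G^{\pi^\circ}$ of $G^\pi$, with $\pi^\circ$ vanishing after a stopping time $\rho<T$, such that
\[
Y-a+2\eps\preceq G_T^{\pi^\circ}
\]
for all $Y$ in the statement. Put $c_0=a-\E Y$.

If $c_0<2\eps$, Lemma \ref{cap}(c) gives (i) with $c=2\eps$. Otherwise take $\alpha=\beta=0$ and $c=c_0$, and use Jensen's inequality.

Now let $\Gamma$ be unbounded, and apply Lemma \ref{exact} to $Y-\E Y$. If $c_0<2\eps$, take $\bar c=2\eps-c_0$. The law of $Y+c$ is then attainable as a terminal wealth for every $c\in(c_0,2\eps)$. This proves (ii) in that case, and it proves (iii), where $c_0<0$. If $c_0\geq2\eps$, the first assertion of Lemma \ref{exact} gives attainable values of $c$ arbitrarily close to $c_0$, and (ii) follows again.
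\eof

\begin{remark}
The condition $\E Y>a$ in (iii) cannot be weakened to $\E Y\geq a$. Take one stock, constants $\mu,\sigma>0$, and $\Gamma=[0,\infty)$. Every nonzero $\pi\in\Pi$ has $\E G_T^\pi>0$. For such a $\pi$, the payoff $Y=X_T^\pi-\E G_T^\pi<X_T^\pi$ is nonconstant with mean $a$, so its law is not attainable.
\end{remark}

\section{Comparison of the two problems}\label{comp}
We can now prove the main result.

\begin{theorem}\label{main}
Assume {\rm(A)} and $0\in\Gamma$. Let $U$ be a criterion, and suppose that $\Gamma$ is unbounded or that $U$ is risk averse. Then
\[
V(\bar U)=V(U),
\]
and every optimal portfolio for $U$ is optimal for $\bar U$. If, in addition, $U$ is regular and $V(U)$ is finite, then the two problems in \eqref{problems} have the same (possibly empty) set of optimal portfolios.
\end{theorem}
\pf
Let $\pi\in\Pi$, and let $Y\in L^2$ satisfy $Y\leq X_T^\pi$. If $Y=X_T^\pi$ a.s., then $U(Y)\leq V(U)$. Otherwise $\E[X_T^\pi-Y]\geq d$ for some $d>0$. Use Theorem \ref{attain}(i) if $U$ is risk averse, and Theorem \ref{attain}(ii) if $\Gamma$ is unbounded. In either case there are $\tilde\pi\in\Pi$ and $c\geq\eps(\pi,d)>0$ with
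\begin{equation}\label{gain}
U(Y)\leq U(Y+c)\leq U(X_T^{\tilde\pi})\leq V(U).
\end{equation}
Hence $V(\bar U)\leq V(U)$. Since $U\leq\bar U$, the first two assertions follow.

Now let $U$ be regular with $V(U)$ finite, and let $\pi$ be optimal for $\bar U$. Choose $Y_j\leq X_T^\pi$ in $L^2$ with $U(Y_j)\to V(U)$. If $\E[X_T^\pi-Y_j]\geq d>0$ along a subsequence, then \eqref{gain} gives $U(Y_j)\leq V(U)-\eps(\pi,d)$ along it, which is impossible. Thus $Y_j\to X_T^\pi$ in $L^1$, and regularity yields $U(X_T^\pi)\geq V(U)$.
\eof

Every closed cone other than $\{0\}$ is unbounded and contains $0$. So in the market of \cite{HSX}, with any such cone, the values agree for all criteria. In that market neither condition on $\Gamma$ can be dropped.

\begin{theorem}\label{sharp}
Assume {\rm(B)}, and let $\Gamma$ be nonempty and closed.
\begin{itemize}
\item[(i)] $V(\bar U)=V(U)$ for all risk-averse criteria if and only if $0\in\Gamma$. If $0\notin\Gamma$, then $V(\bar U_2)>V(U_2)$ for every $x$ and every $\theta>0$.
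\item[(ii)] $V(\bar U)=V(U)$ for all criteria if and only if $0\in\Gamma$ and $\Gamma$ is unbounded. If $\Gamma$ is bounded and contains $0$, equality fails for a criterion \eqref{psi} with a quartic polynomial $\psi$.
\end{itemize}
\end{theorem}
\pf
Sufficiency is Theorem \ref{main}, so only the failures need proof.

\textbf{Step 1:} The case $0\notin\Gamma$.
Constant portfolios are admissible, so $V(U_2)>-\infty$. From $\E[\zeta G_T^\pi]=0$ we get $|\E G_T^\pi|^2\leq\Var(\zeta)\Var(G_T^\pi)$. Hence $V(U_2)<\infty$, and means and variances are bounded along a maximizing sequence. Fix $k$ with $\E G_T^\pi+1/\theta\leq k$ along this sequence.

For $Y=X_T^\pi$ and $p=2$, the supremum in \eqref{Up} is attained at $\gamma=\E X_T^\pi+1/\theta$. Inserting this $\gamma$ in \eqref{Upbar} shows that every member of the sequence satisfies
\begin{equation}\label{gap}
\bar U_2(X_T^\pi)\geq U_2(X_T^\pi)+\frac\theta2\E\big[((G_T^\pi-k)^+)^2\big].
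\end{equation}
For every $\pi\in\Pi$,
\[
\langle G^\pi\rangle_T\geq v:=\delta\dist^2(0,\Gamma)\int_0^Th_t^2dt>0.
\]
Let $\tau\leq T$ be the first time at which $\langle G^\pi\rangle$ equals $v$. By the Dambis--Dubins--Schwarz theorem, $G_\tau^\pi$ has law $N(0,v)$ under $\QQ$. The Cauchy--Schwarz and Jensen inequalities give
\[
\|\zeta\|_{L^2}\|(G_T^\pi-k)^+\|_{L^2}\geq\E^\QQ[(G_T^\pi-k)^+]\geq\E^\QQ[(G_\tau^\pi-k)^+].
\]
The right-hand side is positive and does not depend on $\pi$. Passing to the limit in \eqref{gap} gives $V(\bar U_2)>V(U_2)$.

\textbf{Step 2:} The case of a bounded $\Gamma$ containing $0$.
There is $C$ with $\|G_T^\pi\|_{L^2}\leq C$ for all $\pi\in\Pi$. Take $L=\sqrt{C^2+1}$, $K>C+L$, and $\psi(y)=K(y^2-L^2)^2$ in \eqref{psi}. By Jensen's inequality,
\[
U(X_T^\pi)\leq a+C-K(\Var X_T^\pi-L^2)^2\leq a+C-K.
\]
Let $Y=a-2L\one_E$ with $\PP(E)=1/2$. Then $Y$ lies below the terminal wealth $a$ of the zero portfolio, and $Y-\E Y=\pm L$. Thus $V(\bar U)\geq U(Y)=a-L>a+C-K\geq V(U)$.
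\eof

\section{Semiclosed solutions under cone constraints}\label{cone}
For the criteria \eqref{Up}, the common solution can be computed. In this section we assume (B), that the filtration is the augmented filtration of $W$, and that $\Gamma$ is a closed cone, not necessarily convex. We follow the verification method of Hu, Imkeller and M\"uller \cite{HIM}. For $p=2$, the underlying control problem is that of Hu and Zhou \cite{HZ}.

Consider the BSDE
\begin{equation}\label{bsde}
dy=\Big[\frac q2\big(|\phi+z|^2-\dist^2(\phi+z,\sigma'\Gamma)\big)-\frac12|z|^2\Big]dt+z'dW,\qquad y_T=0.
\end{equation}
Its driver is predictable, continuous in $z$, and bounded in absolute value by $C(1+|z|^2)$. By Kobylanski \cite{K}, a scalar BSDE with such a driver and a bounded terminal value has a solution with $y$ bounded and $\E\int_0^T|z|^2dt<\infty$. Fix one such solution. The set $\sigma_t'\Gamma$ is a closed cone. Let $\xi_t$ be a predictable selection of a point of it nearest to $\phi_t+z_t$; see \cite{HIM} for the measurable selection. Then $|\xi|\leq2|\phi+z|$.

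\begin{theorem}[Verification]
Under the assumptions of this section, for $p\geq2$ and $\theta>0$,
\begin{equation}\label{value}
V(\bar U_p)=V(U_p)=a+\frac1{\theta q}\big(e^{-y_0/(p-1)}-1\big).
\end{equation}
The two problems have the same optimal portfolios. One of them is the feedback
\[
\hat\pi(t,X)=\frac1{p-1}\Big(\frac{\hat\gamma}{h_t}-X\Big)(\sigma_t\sigma_t')^{-1}\sigma_t\xi_t,\qquad\hat\gamma=a+\frac1\theta e^{-y_0/(p-1)}.
\]
\end{theorem}
\pf
Since $\phi$ is bounded, H\"older's inequality gives $\E^\QQ[F\mid\F_t]\leq C\,\E[F^{3/2}\mid\F_t]^{2/3}$ for $F\geq0$. Doob's inequality with exponent $2p/3>1$ then yields
\begin{equation}\label{doob}
0\leq F\in L^p\quad\Longrightarrow\quad\sup_t\E^\QQ[F\mid\F_t]\in L^p.
\end{equation}

\textbf{Step 1:} An upper bound.
Let $\pi\in\Pi$, $\gamma\in\R$ and $D=\gamma-hX^\pi$. On $\{D>0\}$, put $v=(p-1)h\sigma'\pi/D\in\sigma'\Gamma$. The function $s\mapsto(s^+)^p$ has a locally Lipschitz derivative, so It\^o's formula applies to $e^y(D^+)^p$. The drift vanishes on $\{D\leq0\}$, and on $\{D>0\}$ it equals
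\begin{equation}\label{drift}
\frac q2e^yD^p\Big[|v-\phi-z|^2-\dist^2(\phi+z,\sigma'\Gamma)\Big]\geq0.
\end{equation}
If $D_T^+\in L^p$, then $\sup_tD_t^+\in L^p$ by \eqref{doob}, because $D$ is a $\QQ$-martingale. Localization and dominated convergence give
\[
\E[(D_T^+)^p]\geq e^{y_0}((\gamma-a)^+)^p.
\]
This also holds, trivially, if $D_T^+\notin L^p$. By \eqref{Upbar},
\[
V(\bar U_p)\leq\sup_\gamma\Big\{\gamma-\frac1{\theta q}-\frac{\theta^{p-1}}pe^{y_0}((\gamma-a)^+)^p\Big\}.
\]
The supremum is attained at $\hat\gamma$ and equals the right-hand side of \eqref{value}.

\textbf{Step 2:} Attaining the bound.
For $\gamma=\hat\gamma$ and the feedback $\hat\pi$, the wealth equation has the solution
\[
D=(\hat\gamma-a)\,\mathcal E\Big(-\frac1{p-1}\int\xi'(dW+\phi\,dt)\Big)>0.
\]
As $(\sigma\sigma')^{-1}\sigma\xi\in\Gamma$, the portfolio $\hat\pi$ is $\Gamma$-valued. Here $v=\xi$, so \eqref{drift} vanishes and $e^yD^p$ is a positive local martingale. Hence
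\begin{equation}\label{super}
\E[e^{y_\tau}D_\tau^p]\leq e^{y_0}(\hat\gamma-a)^p
\end{equation}
for all stopping times $\tau\leq T$.

It follows that $\E^\QQ[D_\tau^{3/2}]\leq(\E\zeta^4)^{1/4}(\E D_\tau^2)^{3/4}$ is bounded in $\tau$. The $\QQ$-local martingale $D$ is therefore a $\QQ$-martingale, and \eqref{doob} shows that $\hat\pi\in\Pi$. Now take $\tau=T$ in \eqref{super} and $\gamma=\hat\gamma$ in \eqref{Up}. We find that $U_p(X_T^{\hat\pi})$ is at least the right-hand side of \eqref{value}. This proves \eqref{value} and the optimality of $\hat\pi$. The two sets of optimal portfolios agree by Theorem \ref{main}.
\eof

\begin{remark}
For $p=2$ and convex $\Gamma$, the pair $(e^{-y},-e^{-y}z)$ solves the BSDE of \cite{HSX}, and we recover the optimal value and portfolio found there. For nonconvex $\Gamma$, we make no claim that the associated game has a saddle point.
\end{remark}

\section{Concluding remarks}\label{end}
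Under (A), with an unbounded closed constraint set containing $0$, any wealth that an investor would discard can be exchanged, in law, for sure cash. The coincidence of the MV and MMV problems is one consequence of this property of the market. For bounded constraint sets containing $0$, the exchange is possible up to a reduction of risk, which is enough for risk-averse investors.

Two questions are not answered here. (1) Under bounded constraints, which criteria that are not risk averse still have the same value as their hulls? (2) Which markets with jumps, or with a random interest rate, satisfy the conclusion of Theorem \ref{attain}? Our proofs use both the continuity of gains and the availability of a riskless position.

\end{document}
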